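# Containment of Navigational Queries on Graphs: A Dichotomy for Local Polarized Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigational query language on graphs is determined by its operators on binary relations. We start from union, composition, converse and the identity relation, and add a finite set of first-order definable operators, with any number of variables and quantifier alternations. We assume that the added operators are local (unaffected by disjoint parts of the graph) and polarized (monotone or antitone in each argument). If one of them can relate nodes in different connected components, we also assume that intersection is present. For all these languages, we determine whether containment on finite graphs is decidable. It is decidable if, on finite structures, all operators are monotone or all operators are definable in the unary negation fragment of first-order logic. In every other case it is undecidable, for path queries as well as for boolean queries, and already with one edge label.

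## 1 Introduction

Graph databases are commonly queried by navigation: a query starts from the edge relations and combines them with operators that map binary relations to binary relations. The choice of operators is the main decision in the design of such a language. Fletcher et al. [10] studied this choice for intersection, difference, projection, coprojection, converse and diversity, and ordered all resulting languages by expressive power. Among their directions for further research are the decidability of containment and the study of other operators. Together these raise a general question. Which operators can be combined in one language without losing the ability to decide containment?

We answer this question for an infinite class of operators. Our smallest language has union, composition, converse and identity. An operator is a first-order formula with two free variables, subject to two restrictions. It must be *local*: its result on one part of a graph does not depend on a disjoint part. It must also be *polarized*: it is monotone or antitone in each argument separately. All operators of [10] qualify, and so do complement, residuation and counting up to a fixed threshold. When some operator can relate nodes in different components, as diversity does, we require that the language has intersection.

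Two reasons for decidability are available. If all operators are monotone, then queries turn out to be unions of conjunctive queries with inequalities. If all operators are definable in the unary negation fragment UNFO of ten Cate and Segoufin [9], then so are all queries. Our main result, Theorem 5.1, says that under the above assumptions these are the only decidable cases on finite graphs. Any operator that is not monotone, combined with any operator that is not UNFO-definable on finite structures, makes containment undecidable. In particular, once coprojection is present, unary negation is the exact limit of what can be added.

The difficulty is that the proof must use an operator about which we only know that it is *not* definable in UNFO. We proceed in three steps. First, we compute from every polarized formula a *companion* in UNFO. Second, we take a finite structure on which the formula and its companion disagree, and turn it into a test that forces certain nodes to be close to each other. The language cannot prevent copies of this structure from overlapping, so the test must be correct under arbitrary overlaps. This is obtained by a game argument followed by an extremal choice of the structure. Third, we use closeness in place of equality to encode the word problem for semigroups.

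Undecidability is known for many individual operators. Examples are complement [1, 16], difference [22], containment tests between paths [21], counting along composed relations [2], and inequality added to UNFO [9]. Several of these results do not need converse, and in that respect they are sharper than ours. Jaakkola and Kuusisto [15] study the decidability of the systems obtained from a fixed list of algebraic operators. Bogaerts et al. [6] ask whether semantically defined classes of operators are finitely generated. Closer in spirit are the Lindström theorems of van Benthem, ten Cate and Väänänen [4], and the theorem of ten Cate and Comer [8] that, under suitable closure assumptions, no decidable extension of two-variable logic has interpolation. Here the property being characterized is decidability itself. There is no conflict with the decidability of the guarded negation fragment [3], which extends UNFO. An operator may be applied to arbitrary expressions, and that fragment is not closed under such substitutions.

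Section 2 defines the languages, and Section 3 collects three standard tools. Section 4 contains the two main technical results, on companions and on the closeness test. The classification is proved in Section 5 and applied to the calculus of relations in Section 6. Section 7 lists what remains open.

## 2 Preliminaries

A *structure* has a nonempty universe and interprets finitely many relation names, which are binary unless stated otherwise. As in [10], a *graph* assigns a binary relation to each of finitely many edge labels, and its universe is its active domain. Thus graphs are the structures without isolated nodes. We disregard the empty graph, on which all queries are empty. Structures may be infinite, and $A\sqcup B$ denotes disjoint union.

An *operator* is a first-order formula $\varphi(x,y)$, with equality, over binary relation names $X_1,\dots,X_j$, where $j\ge 0$. For a set $\mathcal O$ of operators, the expressions of $\mathcal N({}^{-1},\mathcal O)$ are built from edge labels, $\emptyset$ and $\mathit{id}$ by union, composition, converse and the operators in $\mathcal O$. On a structure $G$ with universe $U$,

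$$\varphi(e_1,\dots,e_j)(G)=\{(a,b)\in U^2\mid (U,e_1(G),\dots,e_j(G))\models\varphi(a,b)\}.$$

We write composition as juxtaposition, and we omit $G$ when it is understood. For a relation $T$ and a node $h$, the set of $T$-successors of $h$ is $T(h)$.

**Definition 2.1.** A formula is *polarized* if, in its negation normal form, each binary relation name occurs only unnegated or only negated. The name is then called *positive* or *negative*, respectively.

A formula $\theta(\bar x)$ is *local* if, for all structures $A,B$ and all $\bar a$ in $A$, we have $A\models\theta(\bar a)$ if and only if $A\sqcup B\models\theta(\bar a)$.

An operator is *connected* if it is local and never relates a node of $A$ to a node of $B$ in $A\sqcup B$.

A polarized formula stays true when positive edges are added or negative edges are removed. Conversely, by Lyndon's theorem [18], an operator that is monotone or antitone in each argument, on all structures, has a polarized definition. Throughout, $S$ ranges over positive names and $R$ over negative names.

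**Example 2.2.** The following operators are polarized and connected:

- intersection, and the difference $S(x,y)\wedge\neg R(x,y)$;
- the projection $\pi_1$, given by $x=y\wedge\exists z\,S(x,z)$, and the coprojection $\overline\pi_1$, given by $x=y\wedge\forall z\,\neg R(x,z)$, together with their mirror images $\pi_2$ and $\overline\pi_2$;
- "$x=y$ and $x$ has at least $j$ successors", and likewise with "at most".

Diversity $\mathit{di}$ (given by $x\ne y$), the full relation $\top$, complement, and the residual $\forall z(\neg R(y,z)\vee S(x,z))$ are polarized and local, but not connected.

The fragment UNFO consists of the formulas built from atoms and equalities by $\wedge$, $\vee$, $\exists$, and negation of formulas with at most one free variable. Finite satisfiability of UNFO sentences is decidable [9].

**Definition 2.3.** An operator is *monotone* if, on finite structures, adding edges to its arguments never removes a pair from its result. It is a *UN operator* if it is equivalent on finite structures to a UNFO formula.

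We consider two problems about a given pair of expressions $(e_1,e_2)$. *Path containment* asks whether $e_1(G)\subseteq e_2(G)$ for all finite graphs $G$. *Boolean containment* asks whether $e_1(G)\neq\emptyset$ implies $e_2(G)\ne\emptyset$ for all finite graphs $G$. Our negative results have the following form.

**Definition 2.4.** A language is *strongly undecidable* if, for expressions over one edge label, no decidable set separates

1. the pairs $(e_1,e_2)$ with $e_1(G)\subseteq e_2(G)$ for every graph $G$, finite or infinite, from
2. the pairs $(e_1,e_2)$ with $e_1(G)\neq\emptyset$ and $e_2(G)=\emptyset$ for some finite graph $G$.

In such a language, both containment problems are undecidable, and they remain so if infinite graphs are admitted. The same holds for equivalence, by comparing $e_1\cup e_2$ with $e_2$. If the language has coprojection or difference, then satisfiability is undecidable as well: consider $\overline\pi_1(e_2)\,e_1$ or $e_1-e_2$.

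## 3 Tools to establish undecidability

### 3.1 Locality

Distances in a structure ignore the directions and labels of edges. The *$\rho$-neighborhood* of a tuple is the substructure induced by the nodes at distance at most $\rho$ from it, with the tuple marked. The following observation is familiar from modal characterization theorems; see, e.g., [20].

**Lemma 3.1.** *For every local formula $\theta(\bar x)$ there is a number $\rho$, called a radius of $\theta$, such that the truth of $\theta(\bar a)$ in a structure depends only on the isomorphism type of the $\rho$-neighborhood of $\bar a$.*

*Proof.* Gaifman's theorem [11] provides $\rho$ such that two tuples of one structure with isomorphic $\rho$-neighborhoods agree on $\theta$. For tuples in two structures $A$ and $B$, apply this to $A\sqcup B$ and use locality. ∎

### 3.2 The word problem

An *implication* consists of a finite set $E$ of equations between nonempty words over a finite alphabet $\Gamma$, and one further such equation $w_0=w_0'$. It holds in a semigroup if every interpretation of the letters that satisfies $E$ also satisfies $w_0=w_0'$.

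**Theorem 3.2** (Gurevich [12], Gurevich and Lewis [13]). *No decidable set separates the implications that hold in all semigroups from those that fail in some finite semigroup.*

### 3.3 One edge label

Labels can be encoded by oriented paths, a standard device in the theory of graph homomorphisms [14].

**Lemma 3.3.** *Given $s$, one can compute expressions $\lambda_1,\dots,\lambda_s$ in $\mathcal N({}^{-1})$ over one label $K$ with the following property. For every finite graph $G$ with labels $1,\dots,s$, there is a finite graph $G'$ with $\lambda_j(G')=G(j)$ for all $j$.*

*Proof.* For $1\le i\le 2s$, let $U_i=K^{i+1}K^{-1}K^{2s+2-i}$, and put $\lambda_j=U_{2j-1}U_{2j}^{-1}$. To obtain $G'$, replace each $j$-edge $(u,v)$ by a new node $t$, a new oriented path of shape $U_{2j-1}$ from $u$ to $t$, and a new oriented path of shape $U_{2j}$ from $v$ to $t$.

Give the old nodes level $0$, and let each edge increase the level by one. The nodes $t$ have level $2s+2$, and the interior nodes of the new paths have levels strictly in between. A walk of shape $U_i$ must lead from level $0$ to level $2s+2$ through intermediate levels only. Hence it leads from one end of a new path to the other end, inside that path. All shapes have the same length, so the walk is that path. Different $U_i$ have different shapes, and the lemma follows. ∎

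## 4 The power of a polarized operator

This section has two results. Proposition 4.2 states that every polarized operator has a companion in UNFO. Proposition 4.4 states that any disagreement between a formula and its companion on a finite structure can be turned into a test for closeness. Locality is not needed for either.

Formulas in this section are polarized and in negation normal form. They may also use one unary relation name $P$.

### 4.1 The companion

The companion describes how a formula would behave if nodes could be duplicated freely. An existentially quantified node could then be chosen far from all earlier nodes along negative edges, and a universally quantified node far from them along positive edges. The picture resembles the gluing of models for fusions of modal logics [17], but our definition is purely syntactic.

A *plan* $p$ on a finite set $V$ of variables consists of three equivalence relations $\approx$, $\sim_+$ and $\sim_-$ on $V$, where $\approx$ is contained in the other two. The classes of $\sim_+$ and $\sim_-$ are the *positive* and *negative clusters*. Given a variable $y$, restrict $p$ to $V-\{y\}$ and then insert $y$ in one of the following ways.

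- For $x\in V-\{y\}$, the plan $p[y:=x]$ puts $y$ in the three classes of $x$.
- In an *$\exists$-extension*, $y$ is alone in its negative cluster. It joins an existing positive cluster or forms a new one.
- In a *$\forall$-extension*, $y$ is alone in its positive cluster. It joins an existing negative cluster or forms a new one.

In the last two cases, $y$ is also alone in its $\approx$-class.

For a formula $\theta$ with free variables in $V$, we define $\theta^p$ by induction. The formula $(x=y)^p$ is *true* if $x\approx y$, and *false* otherwise. An atom $P(x)$ is unchanged. An atom $S(x,y)$ is unchanged if $x\sim_+y$, and an atom $R(x,y)$ is unchanged if $x\sim_-y$; otherwise these atoms become *false*. The translation commutes with $\neg$, $\wedge$ and $\vee$. Finally,

$$
\begin{aligned}
(\exists y\,\theta)^p&=\bigvee_{x\in V-\{y\}}\exists y\,\bigl(y=x\wedge\theta^{p[y:=x]}\bigr)\ \vee\bigvee_{\exists\text{-extensions }p'}\exists y\,\theta^{p'},\\
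(\forall y\,\theta)^p&=\bigwedge_{x\in V-\{y\}}\forall y\,\bigl(y=x\to\theta^{p[y:=x]}\bigr)\ \wedge\bigwedge_{\forall\text{-extensions }p'}\forall y\,\theta^{p'}.
\end{aligned}
$$

Now let $p$ be the unique plan on $\{x\}$. The *companion* of a formula $\psi(x)$ is $\psi^*=\psi^p$. The *companion* of an operator $\varphi(x,y)$ is

$$\varphi^*=(x=y\wedge\varphi^{p[y:=x]})\vee\varphi^{p_1}\vee\varphi^{p_2},$$

where $p_1,p_2$ are the two $\exists$-extensions of $p$ by $y$. We will use two identities:

$$\bigl(\exists y\,(P(y)\wedge\varphi)\bigr)^*\equiv\exists y\,(P(y)\wedge\varphi^*),\qquad(\neg\psi)^*\equiv\neg(\psi^*).\tag{1}$$

The first is immediate. For the second, note that passing to the negation normal form of $\neg\psi$ exchanges positive with negative names and $\exists$ with $\forall$. The translation is symmetric under this exchange.

**Example 4.1.** Up to equivalence, the companion of $S(x,y)\wedge\neg R(x,y)$ is $S(x,y)$, and so is the companion of $S(x,y)\wedge x\neq y$. The companion of "at least two successors" is "at least one successor". Intersection and coprojection are their own companions.

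**Proposition 4.2.** *The companion of a polarized operator $\varphi(x,y)$ is equivalent to a UNFO formula that uses only $x$, $y$ and the variables of $\varphi$.*

*Proof.* Given a plan, a *positive piece* is a UNFO formula whose free variables lie in one positive cluster. A *negative piece* is the negation of a UNFO formula whose free variables lie in one negative cluster. We show by induction that $\theta^p$ is equivalent to a combination of pieces by $\wedge$ and $\vee$. No step will introduce new variables. Literals, $\wedge$ and $\vee$ are immediate.

Consider $\exists y(y=x\wedge\theta^{p[y:=x]})$, or the equivalent formula with $\forall$. In each piece $\gamma$ or $\neg\gamma$ in which $y$ is free, replace $\gamma$ by $\exists y(y=x\wedge\gamma)$. Since $x$ and $y$ have the same clusters, we again obtain pieces.

Consider $\exists y\,\theta^{p'}$ for an $\exists$-extension $p'$. A negative piece in which $y$ is free has no other free variable. It is therefore in UNFO and is also a positive piece. Write $\theta^{p'}$ as a disjunction of conjunctions of pieces, and move $\exists y$ inward until it governs only pieces in which $y$ is free. All their free variables lie in the positive cluster of $y$, so the quantified conjunction is a positive piece.

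The case of a $\forall$-extension is dual. Here all pieces with $y$ free can be written as negative pieces $\neg\gamma_i$. We use conjunctive normal form and $\forall y\bigvee_i\neg\gamma_i\equiv\neg\exists y\bigwedge_i\gamma_i$.

In $p_1$ and $p_2$ the negative clusters are singletons, so all pieces are in UNFO. In the first disjunct of $\varphi^*$, the equality $x=y$ lets us eliminate the free variable $y$ from all pieces as above, after which they too are in UNFO. ∎

### 4.2 Hub systems

Fix a polarized formula $\chi(x)$ with $k$ variables and quantifier rank $q$, and put

$$r=2^q,\qquad n=k(2r+1).$$

We describe how copies of a finite structure can be attached to a set of nodes, allowing arbitrary overlap.

**Definition 4.3.** A *hub system* over a finite structure $A$ consists of

- a nonempty set $X$ of *hubs*;
- relations $L_a$, for $a\in A$, each with domain $X$, and with pairwise disjoint ranges; and
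- a reflexive and symmetric relation $Y$ on $X$ that connects $X$ and contains $D=\bigcup_aL_aL_a^{-1}$.

If $(h,u)\in L_a$, then $u$ is a node of *color* $a$, and $h$ is *a hub of* $u$. The connected components of $(X,D)$ are the *sheets*.

The *structure $M$ of the system* has the colored nodes as its universe. A node is in $P^M$ if its color is in $P^A$, and

$$S^M=\bigcup_{(a,b)\in S^A}L_a^{-1}L_b,\qquad R^M=\bigcup_{(a,b)\in R^A}L_a^{-1}\,Y^{2n}L_b.$$

The system *accepts* $a\in A$ if $M\models\chi(u)$ for some node $u$ of color $a$.

Note that any two hubs of the same node are related by $D$. Positive edges stay inside a sheet, whereas negative edges may join different sheets.

**Proposition 4.4.** *Suppose that $\chi\wedge\neg\chi^*$ is satisfied in some finite structure. Then there are a finite structure $A$ and an element $a$ such that*

1. *$A\models\chi(a)$; and*
2. *every hub system over $A$ that accepts $a$ satisfies $D^n=X\times X$.*

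The point is that $Y$ is almost arbitrary. The single test $\chi$ forces all hubs that are connected by $Y$ to be close under $D$.

### 4.3 Proof of Proposition 4.4

We begin by bounding the number of sheets. A *ball* is a set of the form $D^r(h)$.

**Lemma 4.5.** *Suppose that $A\not\models\chi^*(a)$. In every hub system over $A$ that accepts $a$, the set $X$ is covered by $k$ balls, and $Y^{2n}=X\times X$.*

*Proof.* We first show that some set $Y^n(h)$ is covered by $k$ balls. Assume the contrary, and let $d$ denote distance in $(X,D)$, possibly infinite.

Let $p$ be a plan on a set $V$ of variables of $\chi$, and let $0\le i\le q$. Assign to each $x\in V$ a node $u_x$ of $M$ and a hub $h_x$ of $u_x$. We say that the assignment *$i$-fits* $p$ if

- (a) $u_x=u_y$ exactly when $x\approx y$;
- (b) $d(h_x,h_y)>2^{i+1}$ whenever $x\not\sim_+y$; and
- (c) each negative cluster has an *anchor*, a hub $h$ with $h_x\in Y^n(h)$ for all $x$ in the cluster.

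We claim the following for every subformula $\theta$ of $\chi$ with quantifier rank at most $i$ and free variables in $V$. If the assignment $i$-fits $p$ and the nodes $u_x$ satisfy $\theta$ in $M$, then their colors satisfy $\theta^p$ in $A$. The proof is by induction on $\theta$.

Equalities and inequalities follow from (a), and $P$ depends on colors only. If $M\models S(u_x,u_y)$, then the pair of colors is in $S^A$ and the nodes have a common hub. Hence $d(h_x,h_y)\le2$, and $x\sim_+y$ by (b). If $R(x,y)^p$ is true in $A$, then $x\sim_-y$ and the pair of colors is in $R^A$. By (c), $(h_x,h_y)\in Y^{2n}$, so $M\models R(u_x,u_y)$. This settles the literal $\neg R(x,y)$. The cases of $\wedge$ and $\vee$ are immediate.

Let $\theta$ be $\exists y\,\theta'$, with witness $u_y$. If $u_y=u_x$ for some $x\in V-\{y\}$, put $h_y=h_x$ and use $p[y:=x]$. Otherwise let $h_y$ be any hub of $u_y$, and let $y$ form its own negative cluster, with anchor $h_y$. If $d(h_x,h_y)\le2^i$ for some $x\in V-\{y\}$, put $y$ in the positive cluster of $x$. For $x'$ outside that cluster we then have

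$$d(h_y,h_{x'})>2^{i+1}-2^i=2^i.$$

If there is no such $x$, let $y$ form its own positive cluster. In every case the new assignment $(i-1)$-fits the new plan, and the induction hypothesis gives one of the disjuncts of $\theta^p$.

Let $\theta$ be $\forall y\,\theta'$. The conjunct for $p[y:=x]$ is obtained by taking $u_y=u_x$ and $h_y=h_x$. Now let $p'$ be a $\forall$-extension and let $b\in A$. Let $h$ be an anchor of the negative cluster that $y$ joins, or any hub if that cluster is new. By our assumption, there is $h_y\in Y^n(h)$ outside all the balls $D^r(h_x)$ with $x\in V-\{y\}$. Choose $u_y\in L_b(h_y)$. Since $d(h_x,h_y)>r\ge2^i$, the node $u_y$ differs from these $u_x$, and the new assignment $(i-1)$-fits $p'$. By induction, $\theta'^{\,p'}$ holds with $b$ for $y$. This proves the claim.

A node of color $a$ that satisfies $\chi$, together with any of its hubs, $q$-fits the plan on $\{x\}$. The claim gives $A\models\chi^*(a)$, a contradiction.

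So some $Y^n(h)$ is covered by $k$ balls. Since $D\subseteq Y$, a ball contains at most $2r+1$ hubs of any shortest $Y$-path. A shortest $Y$-path of length $n$ starting at $h$ would have $n+1>k(2r+1)$ hubs, all in $Y^n(h)$. Hence there is no such path. As $Y$ connects $X$, we conclude that $X=Y^n(h)$, and both assertions follow. ∎

It remains to reduce the number of sheets from $k$ to one.

*Proof of Proposition 4.4.* Let $A_0$ be finite, with $A_0\models\chi(a_0)\wedge\neg\chi^*(a_0)$. The system over $A_0$ with one hub and one node of each color has structure $A_0$, so it accepts $a_0$. By Lemma 4.5, every system that accepts $a_0$ has at most $k$ sheets. Choose such a system with the largest possible number $t$ of sheets, and a node $a$ of color $a_0$ that satisfies $\chi$.

Merge the hubs of each sheet into one hub, and let $Y$ relate all $t$ hubs. This can only add positive edges. It leaves the negative edges unchanged, because $Y^{2n}$ was already full. So $\chi(a)$ remains true. Each node now has a color $b\in A_0$ and a sheet $i\in\{1,\dots,t\}$, and every combination $(b,i)$ occurs. Two nodes are $R$-related exactly when their colors are. They are $S$-related exactly when their colors are and their sheets coincide.

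For each combination $(b,i)$ with more than $q+1$ nodes, keep only $q+1$ of them, retaining $a$. Nodes with the same combination are interchangeable, so the $q$-round Ehrenfeucht–Fraïssé game shows that $\chi(a)$ is preserved. Let $A$ be the resulting finite structure. Then assertion 1 holds.

For assertion 2, consider a system $(X,(L_c)_{c\in A},Y)$ over $A$ that accepts $a$. Define a system over $A_0$ with hub set $X\times\{1,\dots,t\}$ by

$$L'_b((h,i))=\bigcup\{L_c(h)\mid c\in A\text{ has color }b\text{ and sheet }i\},$$

and let $Y'$ relate $(h,i)$ to $(h',i')$ whenever $(h,h')\in Y$. If its relation $D'$ holds between $(h,i)$ and $(h',i')$, then $i=i'$ and $(h,h')\in D$. So this is indeed a hub system, and it has at least $t$ times as many sheets as the given one.

The two systems have the same nodes and the same $P$. By the description of the edges of $A$, they have the same negative edges, and every positive edge of the given system is present in the new one. Hence the new system accepts $a_0$. By the maximality of $t$, the given system has just one sheet.

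Finally, Lemma 4.5 covers the hubs of the new system by $k$ balls. Projecting to the first coordinate covers $X$ by $k$ balls. A shortest $D$-path therefore has at most $k(2r+1)=n$ hubs. Since $(X,D)$ is connected, $D^n=X\times X$. ∎

## 5 Containment of path queries and boolean queries

We can now give the classification.

**Theorem 5.1.** *Let $\mathcal O$ be a finite set of local polarized operators. Assume that all operators in $\mathcal O$ are connected, or that $\mathcal O$ contains intersection.*

1. *If all operators in $\mathcal O$ are monotone, or all are UN operators, then path containment and boolean containment on finite graphs are decidable for $\mathcal N({}^{-1},\mathcal O)$.*
2. *Otherwise, $\mathcal N({}^{-1},\mathcal O)$ is strongly undecidable.*

Part 1 is proved in Section 5.1. Part 2 is proved for connected operators in Section 5.2, and for languages with intersection in Section 5.3.

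### 5.1 The decidable languages

**Proposition 5.2.** *Let $\mathcal O$ be a finite set of local polarized operators that are all monotone, or all UN operators. Then both containment problems are decidable for $\mathcal N({}^{-1},\mathcal O)$.*

For the monotone case we need a normal form.

**Lemma 5.3.** *A local polarized operator that is monotone is equivalent, on finite structures, to a union of conjunctive queries with inequalities.*

*Proof.* On finite structures the operator is both monotone and antitone in its negative arguments, so we may take these to be empty. We obtain a local formula $\varphi$ without negated relation atoms. Let $A\models\varphi(a,b)$, and add infinitely many isolated nodes to $A$.

We claim that, for each subformula $\theta$, the truth of $\theta(\bar a)$ is preserved when all but a bounded number of suitably chosen edges are deleted. The bound depends on $\theta$ only. This is clear for literals. Since adding edges preserves truth, it is inherited under $\wedge$, $\vee$ and $\exists$.

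For $\forall y\,\theta(\bar a,y)$, choose an isolated node $o$ outside $\bar a$, and a bounded set $F$ of edges that suffices for $\theta(\bar a,o)$. Keep $F$, and keep a sufficient set for $\theta(\bar a,v)$ for each of the boundedly many nodes $v$ that occur in $\bar a$ or in $F$. For any other node $v$, exchanging $v$ and $o$ fixes $\bar a$ and $F$, so $F$ also suffices for $\theta(\bar a,v)$. This proves the claim.

By locality, we may now discard the isolated nodes other than $a$ and $b$. Thus $A$ contains a subgraph of bounded size that satisfies $\varphi(a,b)$. Conversely, adding nodes and edges preserves $\varphi$. So $\varphi$ says that one of finitely many marked structures has an injective homomorphism into the given one. ∎

*Proof of Proposition 5.2.* In the monotone case, Lemma 5.3 translates every expression into an existential formula without negated relation atoms. Restricting variables to the active domain keeps this form. Failure of either containment is then expressed by a relational $\exists^*\forall^*$ sentence, and finite satisfiability of such sentences is decidable [7].

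In the other case, each $e_i$ translates into a UNFO formula $\varepsilon_i(x,y)$, because UNFO is closed under substituting formulas for atoms. Boolean containment fails exactly when

$$\exists x\exists y\,\varepsilon_1\wedge\neg\exists x\exists y\,\varepsilon_2$$

has a finite model without isolated nodes. Path containment fails exactly when

$$\exists x\,\bigl(\exists y(\varepsilon_1\wedge P(y))\wedge\neg\exists y(\varepsilon_2\wedge P(y))\bigr)\tag{2}$$

has such a model, where $P$ is a new unary name. Both sentences are in UNFO, and so is the statement that every node lies on an edge. ∎

### 5.2 Languages with connected operators

An operator that is not a UN operator differs from its companion on some finite structure, by Proposition 4.2. For connected operators, part 2 of Theorem 5.1 therefore follows from the next result.

**Proposition 5.4.** *Let $\varphi$ and $\nu$ be connected polarized operators, possibly equal. If $\varphi$ differs from $\varphi^*$ on some finite structure and $\nu$ is not monotone, then $\mathcal N({}^{-1},\varphi,\nu)$ is strongly undecidable.*

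We reduce from Theorem 3.2. The operator $\nu$ will force successors to exist, and $\varphi$ will force them to be unique up to closeness. Encoding word problems by constraints on paths is an established method [21]. We confine all relevant nodes to a bounded distance by a variant of the spy point technique [5].

**Two finite structures.** Let $\psi(x)$ be $\exists y(P(y)\wedge\varphi(x,y))$. It is local because $\varphi$ is connected. Taking $P$ to be a singleton in (1) shows that $\psi$ differs from $\psi^*$ on a finite structure. By the second identity in (1), we can choose $\chi\in\{\psi,\neg\psi\}$ such that $\chi\wedge\neg\chi^*$ is satisfied in a finite structure. Let $A$, $a$ and $n$ be as in Proposition 4.4 for this $\chi$.

Since $\nu$ is not monotone, there is a finite structure $B$ in which some $\nu(b,b')$ is false, but becomes true when certain edges are deleted. Let $B_0$ be $B$ with all negative relations of $\nu$ emptied. By polarity, $B_0\models\nu(b,b')$.

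We may assume that the universes of $A$ and $B$ are subsets of $\{1,\dots,c\}$. Let $\rho$ be a radius of both $\chi$ and $\nu$, and put

$$\ell=(\rho+1)(2n+2),\qquad m=\ell+n+3.$$

All these objects depend only on the two operators.

**The expressions.** Let an implication be given by $\Gamma$, $E$ and $w_0=w_0'$. Add a new letter $z$, and let $\Gamma'=\Gamma\cup\{z\}$ and $E'=E\cup\{gz=z\mid g\in\Gamma\}$. The edge labels are $K_1,\dots,K_c$, $Q$ and the letters of $\Gamma'$. Define

$$L_i=K_1\cdots K_c\,K_c^{-1}\cdots K_{i+1}^{-1},\qquad L=\bigcup_{i=1}^cL_i,\qquad D=LL^{-1},$$

where $L_c=K_1\cdots K_c$. In every structure, all $L_i$ have the same domain. We call its elements *hubs*, and we call $h$ a hub of $u$ if $(h,u)\in L$. For $g\in\Gamma'$, put $\widehat g=D^{\rho+1}gD$, and extend this notation to words by composition. Let

$$
\begin{aligned}
Y&=D\ \cup\bigcup_{g\in\Gamma'}\widehat g^{\,-1}D\,\widehat g\ \cup\bigcup_{(w=w')\in E'}\bigl(\widehat w^{\,-1}\widehat{w'}\cup\widehat{w'}^{\,-1}\widehat w\bigr),\\
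W&=Y\cup\bigcup_{g\in\Gamma'}(\widehat g\cup\widehat g^{\,-1}).
\end{aligned}
$$

Then $D\subseteq Y\subseteq W$ are reflexive and symmetric relations on the hubs.

For a set $T$ of pairs from $\{1,\dots,c\}$ and an expression $f$, write

$$T[f]=\bigcup_{(i,j)\in T}L_i^{-1}fL_j.$$

Let $\Phi$ be the application of $\varphi$ to the following arguments: $S^A[\mathit{id}]$ for each name $S$ positive in $\chi$, and $R^A[Y^{2n}]$ for each name $R$ negative in $\chi$. Let $Z$ be the structure formed by these arguments, on the same universe, with $P$ interpreted as the union of the ranges of the $L_i$ for $i\in P^A$. Put

$$\mathit{test}=L_a\,\Phi\,\Bigl(\bigcup_{i\in P^A}L_i^{-1}\Bigr).$$

A hub is in the domain of $\mathit{test}$ exactly when one of its $L_a$-successors satisfies $\psi$ in $Z$.

Similarly, let $N_f$ be the application of $\nu$ to $S^B[\mathit{id}]$ for each name $S$ positive in $\nu$, and $R^B[ff^{-1}]$ for each name $R$ negative in $\nu$. Put

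$$\mathit{miss}(f)=L_b\,N_f\,L_{b'}^{-1}.$$

Let $\mathit{fail}$ be $\mathit{miss}(\mathit{test})$ if $\chi=\psi$, and $\mathit{test}$ if $\chi=\neg\psi$. Finally, define

$$
\begin{aligned}
\mathit{bad}&=\bigcup_{i\ne j}L_iL_j^{-1}\ \cup\bigcup_{g\in\Gamma'}\mathit{miss}(gD)\ \cup\ \mathit{fail},\\
e_1&=QD,\\
e_2&=e_1\,W^m\,\mathit{bad}\;\mathit{bad}^{-1}\,W^m\ \cup\ e_1\,\widehat{w_0}\,D^n\,\widehat{w_0'}^{\,-1}e_1^{-1}e_1.
\end{aligned}
$$

A hub is *faulty* if it is in the domain of $\mathit{bad}$.

**Lemma 5.5.** *If the implication fails in a finite semigroup, then $e_1(G)\ne\emptyset$ and $e_2(G)=\emptyset$ for some finite graph $G$. This remains true when isolated nodes are added to $G$.*

*Proof.* Fix an interpretation of the letters that refutes the implication, and adjoin an identity $1$ to obtain a finite monoid $H$. The nodes of $G$ are the pairs $(\mu,i)$ with $\mu\in H$ and $0\le i\le c$. The edges are

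$$(\mu,i-1)\xrightarrow{K_i}(\mu,i),\qquad(\mu,0)\xrightarrow{g}(\mu g,0)\ \ (g\in\Gamma),\qquad(\mu,0)\xrightarrow{z}(1,0),$$

and a $Q$-loop at $(1,0)$. Allow any additional isolated nodes.

The hubs are the nodes $(\mu,0)$, and $L_i$ maps $(\mu,0)$ to $(\mu,i)$. Thus $L_iL_j^{-1}$ is empty for $i\neq j$, and $D$ is the identity on hubs. The letters are total functions on hubs and satisfy $E'$, so $Y$ is also the identity on hubs.

Suppose that every hub is in the domain of $f$. The arguments of $N_f$ then form a disjoint union of copies of $B$ and isolated nodes, possibly with additional negative edges. Without these edges, $\nu$ relates no copy of $b$ to a copy of $b'$, because $\nu$ is connected and $B\not\models\nu(b,b')$. Adding negative edges does not change this. So $\mathit{miss}(f)$ is empty. In particular, every $\mathit{miss}(gD)$ is empty.

The structure $Z$ consists of disjoint copies of $A$ and isolated nodes. By locality, every node $(\mu,a)$ satisfies $\chi$. If $\chi=\psi$, then every hub is in the domain of $\mathit{test}$. If $\chi=\neg\psi$, then none is. In both cases $\mathit{fail}$ is empty, and hence so is $\mathit{bad}$.

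Finally, $e_1$ is the loop at $(1,0)$. The second part of $e_2$ is empty because $w_0$ and $w_0'$ have different values in $H$. ∎

For the other direction, consider an arbitrary structure. The next two lemmas describe what the absence of faulty hubs guarantees.

**Lemma 5.6.** *Let $h$ be a hub that is not faulty. Then $h$ has a $\widehat g$-successor for every $g\in\Gamma'$. Moreover, some hub in $D^{\rho+1}(h)$ has an $L_a$-successor that satisfies $\chi$ in $Z$.*

*Proof.* We show that, for any $f$, if no hub in $D^{\rho+1}(h)$ is in the domain of $f$, then $(h,h)\in\mathit{miss}(f)$.

Choose $u_i\in L_i(h)$ for each $i\in B$. These nodes are distinct, since $h$ is not faulty. Let $Z'$ be the structure formed by the arguments of $N_f$. The endpoints of a positive edge of $Z'$ have a common hub. Each endpoint of a negative edge has a hub in the domain of $f$. By induction on $j\le\rho$, a node at distance at most $j$ from $u_b$ or $u_{b'}$ has all its hubs in $D^{j+1}(h)$, and therefore lies on no negative edge.

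Deleting all negative edges of $Z'$ thus leaves the $\rho$-neighborhood of $(u_b,u_{b'})$ unchanged. The resulting structure is obtained from a copy of $B_0$ on the nodes $u_i$ by adding nodes and positive edges, so it satisfies $\nu(u_b,u_{b'})$. By Lemma 3.1, so does $Z'$. Hence $(h,h)\in\mathit{miss}(f)$.

Since $h$ is not faulty, taking $f=gD$ gives the first assertion. If $\chi=\psi$, taking $f=\mathit{test}$ gives the second. If $\chi=\neg\psi$, then $h$ is not in the domain of $\mathit{test}$, and any $L_a$-successor of $h$ satisfies $\chi$. ∎

A *class* is a connected component of the hubs under $Y$. A class is *sound* if it has no faulty hub and any two of its hubs are related by $D^n$.

**Lemma 5.7.** *If no hub in $Y^\ell(h)$ is faulty, then the class of $h$ is sound.*

*Proof.* Let $X=Y^\ell(h)$. Restrict $Y$ to $X\times X$, and restrict the domain of each $L_i$ with $i\in A$ to $X$. The restricted $Y$ connects $X$. The ranges of the restricted $L_i$ are disjoint because no hub in $X$ is faulty. So we have a hub system over $A$. Every edge of its structure $M$ is an edge of $Z$.

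Let $u$ be the node that satisfies $\chi$ according to Lemma 5.6. All its hubs lie in $Y^{\rho+2}(h)$, and it has color $a$ in $M$. Each edge of $Z$ is witnessed by a $Y$-walk of length at most $2n$ between hubs of its endpoints. By induction, a node at distance at most $j$ from $u$ in $Z$ has all its hubs in $Y^{\rho+2+j(2n+1)}(h)$. For $j\le\rho$, the walks witnessing the edges at such a node stay inside $X$, since

$$\rho+2+\rho(2n+1)+2n=\ell.$$

Hence $u$ has the same $\rho$-neighborhood in $M$ as in $Z$, and the system accepts $a$.

Proposition 4.4 now gives $X\times X\subseteq D^n$. In particular, $Y^\ell(h)=Y^n(h)$. Since $n<\ell$, the set $X$ is closed under $Y$, so it is the whole class of $h$. ∎

**Lemma 5.8.** *If the implication holds in all semigroups, then $e_1\subseteq e_2$ in every structure.*

*Proof.* Let $(s,t)\in e_1$. Then $t$ is a hub. If some hub in $W^m(t)$ is faulty, then $(s,t)$ belongs to the first part of $e_2$. So assume that there is none. By Lemma 5.7, every class that meets $W^{n+3}(t)$ is sound.

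Let $C$ be a sound class and $g\in\Gamma'$. Every hub of $C$ has a $\widehat g$-successor, and any two hubs of $C$ are joined by a $D$-path inside $C$. Since $\widehat g^{\,-1}D\widehat g\subseteq Y$, all $\widehat g$-successors of hubs of $C$ lie in a single class, which we denote by $C\cdot g$.

For a word $w$, define $C\cdot w$ letter by letter, provided that the intermediate classes are sound. Every hub of $C$ then has a $\widehat w$-successor in $C\cdot w$. If $w=w'$ is in $E'$, then $\widehat w^{\,-1}\widehat{w'}\subseteq Y$, so

$$C\cdot w=C\cdot w'\quad\text{whenever both are defined.}\tag{3}$$

Let $C_0$ be the class of $t$. The class $C_0\cdot z$ meets $W(t)$, so it is sound and contained in $W^{n+1}(t)$. Let $\mathcal C$ be the set of sound classes $C$ with $C\cdot z=C_0\cdot z$. It contains $C_0$.

Every $C\in\mathcal C$ is contained in $W^{n+2}(t)$, because each of its hubs has a $\widehat z$-successor in $C_0\cdot z$. For $g\in\Gamma$, the class $C\cdot g$ therefore meets $W^{n+3}(t)$ and is sound. By (3) for the equation $gz=z$, it belongs to $\mathcal C$.

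The letters of $\Gamma$ thus act as total functions on $\mathcal C$, and by (3) these functions satisfy $E$. As the implication holds in the semigroup of all functions on $\mathcal C$, we have $C_0\cdot w_0=C_0\cdot w_0'$. This class is sound, so $(t,t)\in\widehat{w_0}\,D^n\,\widehat{w_0'}^{\,-1}$. Hence $(s,t)$ belongs to the second part of $e_2$. ∎

*Proof of Proposition 5.4.* Replace the labels in $e_1$ and $e_2$ by the expressions $\lambda_j$ of Lemma 3.3. Evaluating the new expressions on a graph $G'$ amounts to evaluating the old ones on the structure with the universe of $G'$ and the relations $\lambda_j(G')$.

By Lemma 5.8, an implication that holds in all semigroups yields a pair of the first kind in Definition 2.4. By Lemmas 3.3 and 5.5, an implication that fails in a finite semigroup yields a pair of the second kind. The construction is computable, so Theorem 3.2 applies. ∎

### 5.3 Languages with $\cap$

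For a local polarized operator $\varphi$, let $\varphi^\circ$ be $T(x,y)\wedge\varphi(x,y)$, where $T$ is a new relation name. This operator is connected and polarized, and it is expressible from $\varphi$ and intersection. We recover $\varphi$ by substituting *true* for $T$. Hence $\varphi^\circ$ is monotone exactly when $\varphi$ is, and it is a UN operator exactly when $\varphi$ is.

Now suppose that $\mathcal O$ contains intersection, an operator $\varphi$ that is not a UN operator, and an operator $\nu$ that is not monotone. By Propositions 4.2 and 5.4, the language $\mathcal N({}^{-1},\varphi^\circ,\nu^\circ)$ is strongly undecidable. It translates effectively into $\mathcal N({}^{-1},\mathcal O)$. This completes the proof of Theorem 5.1. ∎

The proof also shows that the companion is the only UNFO definition one needs to try.

**Corollary 5.9.** *A connected polarized operator is a UN operator if and only if it is equivalent to its companion on finite structures.*

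*Proof.* The "if" direction is Proposition 4.2. If a UN operator $\varphi$ differed from $\varphi^*$ on a finite structure, then containment for $\mathcal N({}^{-1},\varphi,\overline\pi_1)$ would be decidable by Proposition 5.2 and undecidable by Proposition 5.4. ∎

## 6 Fragments of the calculus of relations

We first return to those languages of [10] that have converse. As there, $\pi$ stands for both projections and $\overline\pi$ for both coprojections.

**Corollary 6.1.** *Let $F\subseteq\{\cap,-,\pi,\overline\pi,\mathit{di}\}$. If $F$ contains difference, or contains all of $\cap$, $\overline\pi$ and $\mathit{di}$, then $\mathcal N({}^{-1},F)$ is strongly undecidable, and its satisfiability problem is undecidable. Otherwise, both containment problems are decidable.*

*Proof.* By Example 4.1, difference and $\mathit{di}^\circ$ differ from their companions on finite structures. Difference and coprojection are not monotone. So the first assertion follows from Proposition 5.4 and the comments after Definition 2.4.

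Now suppose that difference is absent. If $\overline\pi\notin F$, all operators are monotone. If $\mathit{di}\notin F$, all are UN operators. In both cases Proposition 5.2 applies.

If $\cap\notin F$, push converse down to the labels. By induction on $e$, whenever $\theta$ is a two-variable formula with one free variable, so is "some $e$-successor of $x$ satisfies $\theta$". Hence (2), its boolean counterpart, and the absence of isolated nodes can all be written with two variables. Finite satisfiability is decidable for two-variable logic [19]. ∎

Fletcher et al. [10, Section 7] remark that satisfiability is decidable for all their languages without difference. Corollary 6.1 shows that this needs an exception for $\mathcal N({}^{-1},\cap,\overline\pi,\mathit{di})$, in line with the undecidability of UNFO with inequality [9].

The calculus of relations expresses exactly the three-variable operators [23], so it has many more fragments than those just listed. The next result identifies a largest decidable one among the local polarized extensions of $\mathcal N({}^{-1},\cap,\overline\pi)$.

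**Corollary 6.2.** *Let $\mathcal O$ be a finite set of local polarized operators, each written with three variables. Then either containment problem is decidable for $\mathcal N({}^{-1},\cap,\overline\pi,\mathcal O)$ if and only if every operator in $\mathcal O$ is expressible, on finite structures, in $\mathcal N({}^{-1},\cap,\overline\pi,\top)$.*

*Proof.* The "if" direction follows from Proposition 5.2. Conversely, assume decidability and let $\varphi\in\mathcal O$. Since coprojection is not monotone, Theorem 5.1 shows that $\varphi$ is a UN operator. Apply Corollary 5.9 and Proposition 4.2 to $\varphi^\circ$, and substitute *true* for $T$. We obtain a UNFO formula in three variables $x,y,z$ that is equivalent to $\varphi$ on finite structures.

The rest is the classical translation [23]; compare [6, Theorem 3.1]. By induction, every such formula is equivalent to a disjunction of formulas

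$$e(x,y)\wedge e'(x,z)\wedge e''(z,y)$$

with $e,e',e''$ in $\mathcal N({}^{-1},\cap,\overline\pi,\top)$. Atoms, $\wedge$ and $\vee$ are immediate. Quantifying $z$ gives $(e\cap e'e'')(x,y)$, and the other two variables are handled symmetrically, using converse. A formula with at most one free variable, say $x$, is unchanged by quantifying $y$ and $z$. It therefore says that $x$ is in the domain of some expression $f$, and its negation is $(\overline\pi_1(f)\top)(x,y)$. Finally, quantifying $z$ in the formula for $\varphi(x,y)$ yields a single expression. ∎

**Remark 6.3.** Two assumptions of Theorem 5.1 cannot be omitted.

First, containment is decidable for $\mathcal N({}^{-1},\overline\pi,\mathit{di})$. Yet coprojection is not monotone, and diversity is not a UN operator, by Corollary 5.9 applied to $\mathit{di}^\circ$. So we need either connected operators or intersection.

Second, consider the polarized but nonlocal operator "$x=y$ and $R$ is a partial function". It is not monotone. It is not a UN operator either, since replacing every node by two copies with the same neighbors preserves UNFO sentences [9, Proposition 3.1]. Nevertheless, adding it to $\mathcal N({}^{-1},\cap)$ leaves containment decidable. After a case distinction on the outcomes of the finitely many tests in the two expressions, failure of containment is again an $\exists^*\forall^*$ sentence.

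## 7 Further research

We do not know whether Theorem 5.1 has a counterpart for operators that are not polarized. Our proof treats positive and negative arguments differently from the start, in the definition of the companion. Nonlocal operators and languages without converse are also left unclassified. For the former, Remark 6.3 shows that new decidable cases appear.

The classification concerns finite graphs. Its undecidability half also covers infinite graphs. However, an operator might agree with its companion on all finite structures and differ from it on an infinite one. Our reduction says nothing about that case, because it uses one label for each element of the structure $A$.

Finally, it would be useful to carry out the same analysis in the presence of transitive closure. Our undecidability results persist there, but queries built from monotone operators are no longer finite unions of conjunctive queries with inequalities. We ask whether, with transitive closure, every connected polarized operator that is not a UN operator makes containment undecidable.
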